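# Learning From Activity Descriptions Converges With Memory and Can Fail Without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** In interactive learning from activity description, an agent learns to carry out requests without rewards or demonstrations. It acts, a teacher says what it did, and it trains on that description as if it had been the request. Nguyen et al. [6] proved that their algorithm for this protocol, ADEL, converges when an episode consists of one action. Longer episodes give reason for doubt, because random transitions are known to bias hindsight relabeling. We settle the multi-step case for finite environments and a consistent teacher. If the policy sees its history, ADEL converges to the target at every horizon and under arbitrary stochastic dynamics, given an identifiability condition weaker than the rank condition used for one step. The rate is sharp up to a constant, and we give versions for sampled episodes with replay and for inexact fitting. If the policy sees only the current state, the guarantee holds if and only if every state determines its history. A two-step example shows the failure from a uniform start.

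**Keywords:** learning from activity description, hindsight relabeling, instruction following, perfect recall

## 1 Introduction

Interactive learning from activity description (ILIAD) [6] trains a request-following agent from verbal feedback alone. Its algorithm, ADEL, repeatedly executes requests, has the executions described by a teacher, and fits the policy to the described executions by maximum likelihood. Related relabeling loops are used to bootstrap language-model agents [5].

Nguyen et al. [6] analyze an epoch-based ADEL with exact fitting and a consistent teacher. They prove convergence for horizon one, under a rank condition on the teacher. In that case the recursion is the EM algorithm for mixture weights, whose convergence is classical [1, 2]. The same argument covers open-loop action sequences, but not an agent that reacts to random transitions. Misra et al. [4] obtain regret bounds for a different algorithm with a low-rank teacher, again for a single step. For relabeling by achieved goals or returns, random transitions are known to produce suboptimal policies [7, 9]. To our knowledge, whether ADEL converges beyond one step has remained open.

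We show that the answer depends on the memory of the policy. With memory, the distortion that relabeling causes in the dynamics is subtracted from a nonnegative potential at every epoch, so it must vanish (Section 4). Random transitions can even reduce the number of descriptions needed to identify the target, from exponential in the horizon to constant. With Markov policies, the guarantee fails in every environment where two histories can reach the same state (Section 5).

## 2 Background: Consistent Teachers

All sets are finite, logarithms are natural, and $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$. A distribution *covers* another if it is positive on the support of the other.

The environment has disjoint state layers $\mathcal S_1,\dots,\mathcal S_H$, an action set $\mathcal A$ with $|\mathcal A|\ge2$, and a transition kernel $P$. The start state and a request $d\in\mathcal D$ are drawn from a distribution $p(s_1,d)$. We assume that every state is reachable. A *history* is a sequence $\tau_h=(s_1,a_1,\dots,s_h)$ whose transitions have positive probability, and an *execution* is a pair $e=(\tau_H,a_H)$. A policy $\pi(a\mid\tau_h,d)$ induces the law

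$$Q^\pi(e,d)=p(s_1,d)\prod_{h\le H}\pi(a_h\mid\tau_h,d)\prod_{h<H}P(s_{h+1}\mid s_h,a_h).$$

The policy is *Markov* if it depends on $\tau_h$ only through $s_h$. Write $m^\pi$ for the execution marginal of $Q^\pi$, and $\mathcal M$ for the convex hull of all such marginals. This is a polytope, spanned by the marginals of deterministic policies.

A *teacher* is a kernel $T(d\mid e)$. We write $(m\otimes T)(e,d)=m(e)T(d\mid e)$.

**Definition 1 (Consistency).** A policy $\pi$, and its law $Q^\pi$, are *consistent* with the teacher if $Q^\pi=m^\pi\otimes T$.

As in [6], we assume that the target policy $\pi^*$ is consistent. Its law, marginal and expectation are denoted by $Q^*$, $m^*$ and $\mathbb E^*$. Consistency fixes $T(\cdot\mid e)$ on the support of $m^*$ and leaves it arbitrary elsewhere. We call the teacher *determined* if $m^*$ has full support.

We measure error by $\mathrm{TV}(Q^*,Q^\pi)$. This bounds the loss in expected return for every return $r(e,d)\in[0,1]$. The learner's experience depends only on $(P,p,T)$, so it cannot reveal which of two consistent policies is the target.

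**ADEL as an iterative algorithm.** Fix an exploration marginal $m_0\in\mathcal M$ that covers $m^*$. Epoch $n$ computes

$$J_n=m_n\otimes T,\qquad \pi_{n+1}\in\arg\min_\pi\ \mathbb E_{J_n}\sum_{h\le H}-\log\pi(a_h\mid\tau_h,d),\qquad m_{n+1}=m^{\pi_{n+1}}.\tag{2.1}$$

In *ADEL with memory* the minimum is over all policies, and in *Markov ADEL* it is over Markov policies. Where the data have no mass, the fitted policy is uniform.

The practical algorithm also uses sampled episodes, a replay buffer and function approximation, and it keeps drawing some executions from $m_0$. Theorems 2 and 3 treat these features.

## 3 ADEL Recursion Factorization

The minimizer in (2.1) is an action conditional of $J_n$. By Bayes' rule,

$$\pi_{n+1}(a\mid\tau,d)\ \propto\ m_n(a\mid\tau)\ \mathbb E_{m_n}\big[T(d\mid e)\mid\tau,a\big],\tag{3.1}$$

with the state in place of $\tau$ for Markov ADEL. For goal labels, this form of the update was given by Štrupl et al. [9]. We use it in Section 5.

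The positive results also need the part of $J_n$ that the fit discards. For any law $J$ of $(e,d)$, put $\pi_J(a\mid\tau,d)=J(a\mid\tau,d)$. For any policy $\pi$, define the probability law

$$J[\pi](e,d)=J(s_1,d)\prod_{h\le H}\pi(a_h\mid\tau_h,d)\prod_{h<H}J(s_{h+1}\mid\tau_h,a_h,d),$$

where undefined transition conditionals are set to $P$. This is the law of $\pi$ in the environment as it appears in the relabeled data. The split into action and environment factors is the causal conditioning used, for example, in [10].

The chain rule gives $J=J[\pi_J]$. Exchanging the action factors of two laws therefore gives the pointwise identity

$$J\cdot Q^*=Q^{\pi_J}\cdot J[\pi^*].\tag{3.2}$$

For $J$ covering $Q^*$, let $q_J$ be its $(s_1,d)$ marginal and define its *mismatch*

$$G(J)=\mathrm{KL}(Q^*\|J[\pi^*])=\mathrm{KL}(p\|q_J)+\sum_{h<H}\mathbb E^*\,\mathrm{KL}\big(P(\cdot\mid s_h,a_h)\,\|\,J(\cdot\mid\tau_h,a_h,d)\big).\tag{3.3}$$

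The first term compares descriptions with requests. The sum measures how much conditioning on the description distorts the dynamics.

**Lemma 1 (Descent).** If $J$ covers $Q^*$, then

$$\mathrm{KL}(m^*\|m^{\pi_J})\le\mathrm{KL}(Q^*\|Q^{\pi_J})=\mathrm{KL}(Q^*\|J)-G(J),\tag{3.4}$$

$$\mathrm{TV}(Q^*,Q^{\pi_J})\le\mathrm{TV}(Q^*,J)+\sqrt{G(J)/2}.\tag{3.5}$$

To pass from small mismatch to small error, let $\sigma$ be the largest number in $[0,1]$ such that

$$G(m\otimes T)\ge2\sigma^2\,\mathrm{TV}(m,m^*)^2\quad\text{for all }m\in\mathcal M\text{ covering }m^*.\tag{3.6}$$

**Lemma 2 (Identifiability).**

(a) We have $\sigma\ge\inf_{m\in\mathcal M\setminus\{m^*\}}\mathrm{TV}(q_{m\otimes T},p)/\mathrm{TV}(m,m^*)$. In particular, $\sigma>0$ under the rank condition that, for each start state, the vectors $T(\cdot\mid e)$ are linearly independent.

(b) Suppose that the teacher is determined. If $J=m\otimes T$ covers $Q^*$ and $G(J)=0$, then $J$ is a consistent law. If $Q^*$ is the only consistent law, then $\sigma>0$.

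Both lemmas are proved in Appendix A.

## 4 ADEL Convergence in Stochastic Environments

Consistency gives $\mathrm{KL}(Q^*\|J_n)=\mathrm{KL}(m^*\|m_n)$. By (3.4), each epoch lowers this quantity by at least the current mismatch. Relabeling may distort the dynamics in any one epoch, but the total distortion over the run is bounded. The proofs for this section are in Appendix B.

**Theorem 1 (Convergence with memory).** Let $D_0=\mathrm{KL}(m^*\|m_0)$, which is at most $H\log|\mathcal A|$ for uniform exploration. In every environment, ADEL with memory has the following properties.

(a) $\sum_{n\ge0}G(J_n)\le D_0$.

(b) If $\sigma>0$, then $Q^{\pi_n}\to Q^*$, and

$$\sum_{n\ge1}\mathrm{TV}(Q^*,Q^{\pi_n})^2\le\frac{2D_0}{\sigma^2}.$$

(c) If the teacher is determined, then $Q^{\pi_n}$ converges to a consistent law. If $Q^*$ is the only consistent law, the convergence is geometric.

For a determined teacher, ADEL thus recovers the target whenever the protocol identifies it.

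The order of the bound in (b) cannot be improved. Take a deterministic environment with one start state, one request, a deterministic target and uniform exploration. Let the teacher describe every wrong execution by the request with probability $1-\eta$, where $0<\eta\le\frac12$, and by an unused description otherwise. Then $G(m\otimes T)=-\log(1-\eta\,\mathrm{TV}(m,m^*))$, so $\sigma^2\ge\eta/2$. The odds of the right execution grow by the factor $1/(1-\eta)$ per epoch. Hence the error is at least $\frac12$ for the first $\lfloor\log(|\mathcal A|^H-1)/(2\eta)\rfloor$ epochs.

**Randomness helps identification.** The rank condition needs as many descriptions as there are executions from a start state. In deterministic environments, a requirement of this size is unavoidable. Suppose there is one start state, the target is strictly positive, and there are fewer than $|\mathcal A|^H$ requests. Some nonzero $f(e)$ then has $\mathbb E^*[f\mid d]=0$ for every request, and $(1+\epsilon f)Q^*$ is another consistent law for small $\epsilon$. Random transitions add constraints that remove this freedom.

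**Proposition 1.** Suppose that every state-action pair before the last layer has at least two possible successors, and that every start state has at least $2|\mathcal A|-1$ requests of positive probability. Then, for Lebesgue-almost every Markov target, the teacher is determined and $Q^*$ is the only consistent law. Consequently, ADEL with memory converges to it geometrically.

**Sampled episodes and replay.** *Online ADEL* keeps a buffer of counts $N_n(e,d)$, started from arbitrary positive pseudo-counts. Let $t_n$ be their total, $\hat J_n=N_n/t_n$, and $\pi_n=\pi_{\hat J_n}$. In episode $n$, the execution is drawn from $m_0$ with a prescribed probability $\lambda_n$, and otherwise by running $\pi_n$ on a fresh request. The teacher describes it, and the resulting pair is added to the buffer.

**Theorem 2 (Almost sure convergence).** Suppose that $\sum_n\lambda_n/(n+1)<\infty$, as holds for the geometric annealing of [6]. If $\sigma>0$, then $Q^{\pi_n}\to Q^*$ almost surely. If the teacher is determined, then $Q^{\pi_n}$ converges almost surely to a possibly random consistent law.

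**Inexact fitting.** A supervised learner is accurate on its training distribution, while Lemma 1 measures error under the target. Continued exploration connects the two.

**Theorem 3 (Reduction to supervised learning).** Suppose that $m^*\le Cm_0$, that $\varepsilon>0$, and that $\lambda=(C\varepsilon)^{1/3}\le\frac13$. Modify (2.1) by setting $m_{n+1}=(1-\lambda)m^{\pi_{n+1}}+\lambda m_0$, and let $\pi_{n+1}$ be any policy whose loss is within $\varepsilon$ of the minimum over all policies. Then

$$\frac1n\sum_{k<n}G(J_k)\le B_n:=\frac{\log C}{n}+7\lambda+4\lambda^2\log\frac1\varepsilon .$$

If $\sigma>0$, then also $\frac1n\sum_{k=1}^n\mathrm{TV}(Q^*,Q^{\pi_k})^2\le4B_n/\sigma^2$.

Fitting errors therefore do not accumulate in these averages. The horizon and the size of the environment enter only through $C$, $\varepsilon$ and $\sigma$.

## 5 ADEL Failure With Markov Policies

A Markov fit pools all histories that reach a state, weighting them as the relabeled data do. These weights need not be those of the target, and identity (3.2) is lost. One might expect this to be harmless when the target is itself Markov. In fact, a single merge of two histories is enough to create a wrong attractor.

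**Theorem 4 (Memory is necessary).** For a fixed environment, the following are equivalent.

(i) Every state is reached by exactly one history.

(ii) For every set and distribution of requests, every Markov target, every consistent teacher with $\sigma>0$, and every fully supported $m_0\in\mathcal M$, Markov ADEL satisfies $Q^{\pi_n}\to Q^*$.

If (i) fails, there is a counterexample with at most two requests and a deterministic target. From a nonempty relatively open set of fully supported $m_0$, the laws $Q^{\pi_n}$ converge to the law of a policy that visits some state with positive probability and never takes the target action there.

The proof, in Appendix C, has two cases. If the merge erases an action, two wrong decisions can reinforce each other, as in the bad equilibrium of a coordination game. If it erases only a chance outcome, we use two requests with the same target. Descriptions of one branch then distort the policy used on the other.

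A deterministically updated memory can be folded into the state. The theorem therefore also applies to every such memory that fails to retain the history.

## 6 Demonstration

The counterexamples in Theorem 4 use a chosen initialization and the teacher's freedom outside the support of $m^*$. The following example needs neither.

There are two steps, one state per step, and three actions $\{0,1,2\}$. For each of the nine executions $e$ there is a request $d_e$, whose target is to perform exactly $e$. A tenth request $g$ has a target that, independently at each step, plays $0$ with probability $0.95$ and each other action with probability $0.025$.

Let $W(e)=0.98$ if the two actions are both zero or both nonzero, and $W(e)=0.48$ otherwise. Choose the request probabilities so that

$$p(d_e)=p(g)\,Q^*(e\mid g)\,\frac{1-W(e)}{W(e)}.$$

Normalization gives $p(g)\approx0.892$. The teacher is determined, with $T(g\mid e)=W(e)$ and $T(d_e\mid e)=1-W(e)$. It satisfies the rank condition.

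Start from uniform exploration. ADEL with memory converges geometrically to the target, by Theorem 1. Under Markov ADEL, the probability of a nonzero action for request $g$ is about $0.72$ after one epoch and then increases to $0.9$, whereas the target value is $0.05$. The limiting error exceeds $0.79$.

Mixing in more uniform exploration, or pooling the data distributions of earlier epochs, never brings that probability below $0.71$. Appendix D gives the exact recursion.

## 7 Conclusion

For an identifiable target, ADEL's one-step guarantee extends to all horizons and all stochastic dynamics when the policy retains its history. For Markov policies it extends exactly to the environments whose states already encode their histories.

All results assume an exactly consistent teacher. The constant $\sigma$ can be very small at long horizons, so they do not imply a sample complexity polynomial in $H$. When $\sigma=0$ and the teacher is not determined, we prove that the mismatch vanishes but make no claim about convergence of the policies.

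## Appendix A: Descent and Identifiability

**Proof of Lemma 1.** On the support of $Q^*$, all four laws in (3.2) are positive, and

$$\frac{Q^*}{J}=\frac{Q^*}{Q^{\pi_J}}\cdot\frac{Q^*}{J[\pi^*]}.$$

Taking logarithms and expectations gives the equality in (3.4). The inequality is data processing.

For (3.5), write $Q^{\pi_J}/Q^*=(J/Q^*)(Q^*/J[\pi^*])$. For $a,b>0$ we have $(1-ab)_+\le(1-a)_++(1/b-1)_+$. Hence

$$\mathrm{TV}(Q^*,Q^{\pi_J})=\mathbb E^*\Big(1-\frac{Q^{\pi_J}}{Q^*}\Big)_+\le\mathrm{TV}(Q^*,J)+\mathrm{TV}(Q^*,J[\pi^*]).$$

Pinsker's inequality bounds the last term by $\sqrt{G(J)/2}$. ∎

The lemma holds with any consistent policy in the role of the target, with $G$ defined accordingly. By (3.3), $G$ is continuous on the set of laws covering $Q^*$.

**Proof of Lemma 2.** (a) Apply Pinsker's inequality to the first term of (3.3). The infimum is at most one by data processing. Under the rank condition, the linear map $m\mapsto q_{m\otimes T}$ is injective, so the infimum is positive.

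(b) If $G(J)=0$, then $J[\pi^*]=Q^*$, and (3.2) gives $J=Q^{\pi_J}$ on the support of $Q^*$. Since $m^*$ has full support, this set carries all the mass of $J=m\otimes T$. Thus $J=Q^{\pi_J}$ everywhere, and $J$ is consistent.

Now suppose that $Q^*$ is the only consistent law. For $J=m\otimes T$, put

$$R(m)=\|q_J-p\|_1+\sum_{h<H}\ \sum_{\tau_h,a_h,s',d}\big|J(\tau_h,a_h,s',d)-J(\tau_h,a_h,d)P(s'\mid s_h,a_h)\big|.$$

We have $R(m)=0$ exactly when $J=Q^{\pi_J}$, which by uniqueness means $m=m^*$. Also, $R(m)=\|L(m-m^*)\|_1$ for a linear map $L$. The cone generated by $\mathcal M-m^*$ is polyhedral, hence closed, and it meets the kernel of $L$ only at zero. By compactness, $R(m)\ge c\,\mathrm{TV}(m,m^*)$ on $\mathcal M$ for some $c>0$.

With $\mu=\min_em^*(e)$, we have $J\le Q^*/\mu$. Pinsker's inequality for each term of (3.3), followed by Cauchy–Schwarz, gives $R(m)\le\sqrt{2H\,G(J)}/\mu$. Hence $\sigma>0$. ∎

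## Appendix B: ADEL Convergence in Stochastic Environments

**Proof of Theorem 1.** Let $D_n=\mathrm{KL}(m^*\|m_n)$. By (3.4), $D_{n+1}\le D_n-G(J_n)$. In particular, every $m_n$ covers $m^*$, and summing proves (a). For uniform exploration, $m^*\le|\mathcal A|^Hm_0$, which gives the bound on $D_0$.

We have $\mathrm{TV}(Q^*,J_n)=\mathrm{TV}(m^*,m_n)$. So (3.5) and (3.6) give

$$\mathrm{TV}(Q^*,Q^{\pi_{J_n}})\le(1+1/\sigma)\sqrt{G(J_n)/2}\le\sqrt{2G(J_n)}/\sigma.\tag{B.1}$$

Together with (a), this proves (b).

For (c) we use the subsequence argument of [2]. Since $D_n\le D_0$ and $m^*$ has full support, the $m_n$ are uniformly bounded below. Let $m_\infty$ be a limit point. By (a) and continuity, $G(m_\infty\otimes T)=0$. By Lemma 2(b), the law $Q_\infty=m_\infty\otimes T$ is consistent.

Apply (3.4) with $Q_\infty$ as the target. The sequence $\mathrm{KL}(m_\infty\|m_n)$ is nonincreasing and tends to zero along a subsequence. Therefore

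$$\mathrm{KL}(Q_\infty\|Q^{\pi_{n+1}})\le\mathrm{KL}(m_\infty\|m_n)\to0.$$

If the consistent law is unique, then $\sigma>0$. Bounding KL by the $\chi^2$ divergence gives

$$D_n\le\frac{4\,\mathrm{TV}(m^*,m_n)^2}{\min_em_n(e)}\le\frac{2G(J_n)}{\sigma^2\min_em_n(e)}.$$

Thus $D_n$ decreases geometrically, and it bounds $\mathrm{KL}(Q^*\|Q^{\pi_{n+1}})$. ∎

**Proof of Proposition 1.** Almost every Markov target is strictly positive, so its teacher is determined. Fix a start state and restrict $d$ to its requests of positive probability. Let $V_s$ be the span of the functions $d\mapsto\pi^*(a\mid s,d)$ for $a\in\mathcal A$. It contains the constants.

For almost every target, $\dim V_s=|\mathcal A|$ for all $s$, and $V_s\cap V_{s'}$ consists of the constants whenever $s\ne s'$. To see this, omit one action at each state. The constant function and the remaining action probabilities at $s$ and $s'$ are $2|\mathcal A|-1$ vectors in a space of at least that dimension. Apart from the constant, they vary freely over an open set, so they are linearly independent outside the zero set of a nonzero polynomial.

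Let $\pi$ be consistent, and put

$$L_h(\tau_h,a_h,d)=\prod_{i\le h}\frac{\pi(a_i\mid\tau_i,d)}{\pi^*(a_i\mid s_i,d)},\qquad L_0=1.$$

Consistency of both policies gives $L_H=m^\pi(e)/m^*(e)$, which does not depend on $d$. Suppose that $L_h$ does not depend on $d$. For every possible successor $s_h$,

$$L_{h-1}(\tau_{h-1},a_{h-1},d)=\sum_a\pi^*(a\mid s_h,d)\,L_h(\tau_h,a).$$

For $h>1$, the left side lies in $V_{s_h}$ for two different successors, so it is constant in $d$. For $h=1$ it equals one. Linear independence then forces $L_h(\tau_h,a)=L_{h-1}$ for every $a$. Backward induction gives $L_H=L_0=1$, that is, $Q^\pi=Q^*$. ∎

**Proof of Theorem 2.** We use the following result of [8]. Let $V_n,a_n,b_n\ge0$ be adapted, with $\mathbb E[V_{n+1}\mid\mathcal F_n]\le V_n+a_n-b_n$ and $\sum a_n<\infty$. Then, almost surely, $V_n$ converges to a finite limit and $\sum b_n<\infty$.

Let $\psi$ be the digamma function. It satisfies

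- $\psi(u+1)=\psi(u)+1/u$;
- $\psi(t)-\psi(u)\ge\log(t/u)$ for $t\ge u>0$;
- $\psi(u)-\log u\to0$ as $u\to\infty$.

For a consistent law $Q$, with $x$ ranging over pairs $(e,d)$, define

$$V_n^Q=\sum_xQ(x)\big[\psi(t_n)-\psi(N_n(x))\big]\ge0.$$

If episode $n$ adds the pair $x$, the increment of $V^Q$ is exactly $1/t_n-Q(x)/N_n(x)$. The conditional law of that pair is at least $(1-\lambda_n)J_n'$, where $J_n'=m^{\pi_n}\otimes T$. Using $1-u\le-\log u$ and then (3.4) with target $Q$,

$$\begin{aligned}t_n\,\mathbb E[V^Q_{n+1}-V^Q_n\mid\mathcal F_n]&\le\lambda_n+(1-\lambda_n)\sum_xQ(x)\Big(1-\frac{J_n'(x)}{\hat J_n(x)}\Big)\\&\le\lambda_n+(1-\lambda_n)\big[\mathrm{KL}(Q\|J_n')-\mathrm{KL}(Q\|\hat J_n)\big]\\&\le\lambda_n-(1-\lambda_n)\,G_Q(\hat J_n).\end{aligned}$$

Here $G_Q$ is the mismatch relative to $Q$. Since $t_n=t_0+n$, we have $\sum\lambda_n/t_n<\infty$ and $\sum(1-\lambda_n)/t_n=\infty$. Thus, almost surely, $V_n^Q$ converges and $\liminf G_Q(\hat J_n)=0$.

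Boundedness of $V^Q_n$ keeps $\hat J_n$ bounded below on the support of $Q$. The counts there tend to infinity, so $\sum_xQ(x)\log\hat J_n(x)$ also converges. This expression is linear in $Q$, and finitely many consistent laws span all the others. On one event of probability one, $\mathrm{KL}(Q\|\hat J_n)$ therefore converges for every consistent $Q$ simultaneously.

Choose a subsequence along which $G(\hat J_n)\to0$ and $\hat J_n\to J$. Then $J$ covers $Q^*$ and $G(J)=0$. Each added pair has conditional law $\nu\otimes T$ for some $\nu\in\mathcal M$. The strong law for bounded martingale differences thus gives $J=m\otimes T$ with $m\in\mathcal M$.

If $\sigma>0$, then $J=Q^*$ by (3.6). If the teacher is determined, then $J$ is consistent by Lemma 2(b). In either case $\mathrm{KL}(J\|\hat J_n)$ converges, and its limit along the subsequence is zero. Finally, (3.4) with target $J$ gives $\mathrm{KL}(J\|Q^{\pi_n})\le\mathrm{KL}(J\|\hat J_n)\to0$. ∎

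**Proof of Theorem 3.** Fix an epoch and write $J=J_n$, $\bar\pi=\pi_J$ and $\hat\pi=\pi_{n+1}$. On the support of $J$, put

$$r(e,d)=\min\Big\{1,\ \prod_h\frac{\hat\pi(a_h\mid\tau_h,d)}{\bar\pi(a_h\mid\tau_h,d)}\Big\}.$$

As in [3], we use the log-loss to control a Hellinger distance between whole trajectories. The excess loss of $\hat\pi$ equals $\mathrm{KL}(J\|J[\hat\pi])$, so

$$\mathbb E_J(1-\sqrt r)^2\le\sum\big(\sqrt J-\sqrt{J[\hat\pi]}\big)^2\le\varepsilon.$$

Since $J\ge(\lambda/C)Q^*$, it follows that

$$\mathbb E^*(1-\sqrt r)^2\le C\varepsilon/\lambda=\lambda^2.\tag{B.2}$$

Let $\xi=Q^{\bar\pi}/Q^*$ on the support of $Q^*$, so that $\mathbb E^*\xi\le1$. The law $(1-\lambda)Q^{\hat\pi}+\lambda\,m_0\otimes T$ has marginal $m_{n+1}$ and is at least $((1-\lambda)r\xi+\lambda/C)\,Q^*$. With $D_n=\mathrm{KL}(m^*\|m_n)$, data processing and (3.4) give

$$D_{n+1}\le D_n-G(J)+\mathbb E^*\log\frac{\xi}{(1-\lambda)r\xi+\lambda/C}.$$

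On $\{r\ge\frac14\}$, the integrand is at most $-\log(1-\lambda)-\log r\le2\lambda+4(1-\sqrt r)$. By (B.2), this event contributes at most $6\lambda$.

The event $\{r<\frac14\}$ has $Q^*$-probability $\eta\le4\lambda^2$, and on it the integrand is at most $\log(C\xi/\lambda)$. By Jensen's inequality, it contributes at most $\eta\log(C/(\lambda\eta))$. This is increasing in $\eta\in[0,1]$ because $C/\lambda\ge3$, so it is at most $4\lambda^2\log(1/\varepsilon)$.

Summing over epochs and using $D_0\le\log C$ gives

$$\frac1n\sum_{k<n}G(J_k)\le B_n-\lambda.$$

Finally, $(1-r\xi)_+\le(1-\xi)_++(1-r)$, and $\mathbb E^*(1-r)\le2\lambda$ by (B.2). With (B.1), this gives

$$\mathrm{TV}(Q^*,Q^{\hat\pi})^2\le\Big(\frac{\sqrt{2G(J)}}{\sigma}+2\lambda\Big)^2\le\frac{4G(J)}{\sigma^2}+8\lambda^2\le\frac{4(G(J)+\lambda)}{\sigma^2}.$$

Averaging over epochs completes the proof. ∎

## Appendix C: ADEL Failure With Markov Policies

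**Proof of Theorem 4.** Under (i), every policy is Markov, and Theorem 1(b) gives (ii). Suppose that (i) fails.

**Common setup.** In both constructions, requests are independent of the start state and share one deterministic Markov target $\pi^*$. There is an extra description $\bot$ that is never requested.

An execution that follows $\pi^*$ is described by a draw from the request distribution, so the teacher is consistent. Every other execution receives $\bot$ with probability at least $1-c$, where $c<1$ is chosen below. For $m\in\mathcal M$ we have $m\le m^*$ on executions that follow $\pi^*$. Hence $\mathrm{TV}(m,m^*)$ is the $m$-probability of deviating, and Lemma 2(a) gives $\sigma\ge1-c>0$.

We designate two deviations from $\pi^*$. An execution containing any other deviation receives $\bot$ with certainty. For fully supported $m_0$, the parameters introduced below stay strictly between zero and one. Every state visited under a request then occurs in data labeled with that request, so the iterates agree with $\pi^*$ at all other states they visit. Markov ADEL thus reduces to a rational map of the parameters.

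We will find a wrong fixed point at which this map is smooth and its Jacobian has spectral radius below one. Such a point attracts a neighborhood. Near the execution marginal of the fixed point, the parameters of $\pi_1$ depend continuously on $m_0$. All fully supported $m_0\in\mathcal M$ close enough to that marginal are therefore attracted, which proves the theorem.

**Case 1: an action can be forgotten.** Suppose that some state $z$ can be reached from both $(s,a)$ and $(s,a')$, where $a\ne a'$. Take two such paths and replace $z$ by their first common state after $s$. Let $\pi^*$ follow a history leading to $s$, play $a$ there, and follow both paths afterwards. Write $b=\pi^*(z)$ and choose $b'\ne b$.

The designated deviations are $a'$ at $s$ and $b'$ at $z$. There is one request. An execution that visits both states and deviates at exactly one of them receives $\bot$. Any other execution with at least one deviation, all of them designated, receives the request with probability $c$.

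Let $\gamma_1,\gamma_2$ be the probabilities of the correct actions at $s$ and $z$. By (3.1), an epoch multiplies the odds $\gamma_i/(1-\gamma_i)$ by the ratio of the probabilities of receiving the request after the correct action and after the wrong one. At $\gamma=(0,0)$, these ratios are

$$(1-\alpha_1)/c\qquad\text{and}\qquad(1-\alpha_2)/c.$$

Here $\alpha_1>0$ is the probability of reaching $z$ from $(s,a)$ under $\pi^*$. The number $\alpha_2>0$ is the probability, at $\gamma=(0,0)$, of having visited $s$ given that $z$ is visited.

The Jacobian at the fixed point $(0,0)$ is diagonal with these two entries. Both are below one when $c$ is close enough to one.

**Case 2: no action can be forgotten.** Take a state $z$ with two histories, in the earliest layer that has such a state. The histories enter $z$ from pairs $(x,a_x)$ and $(y,a_y)$. These pairs differ because earlier states have unique histories, and $x\ne y$ because Case 1 does not apply.

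For the same reason, the histories of $x$ and $y$ first differ in a state and not in an action. They do not meet again before $z$, so one deterministic Markov policy $\pi^*$ can follow both and play $a_x$ and $a_y$. At every other state of their layer, at most one action can lead to $z$, and we let $\pi^*$ choose an action that cannot.

Choose $a'\ne a_x$, which cannot lead to $z$, and $b'\ne\pi^*(z)$. The designated deviations are $a'$ at $x$ and $b'$ at $z$. There are two equally likely requests, $1$ and $2$. The teacher is given by the table, with the remaining probability assigned to $\bot$.

| Execution | Description 1 | Description 2 |
|---|---|---|
| follows $\pi^*$ | $1/2$ | $1/2$ |
| deviates only by $a'$ at $x$ | $0$ | $c$ |
| deviates only by $b'$ at $z$, reached from $x$ | $c(1+k)/2$ | $c(1-k)/2$ |
| deviates only by $b'$ at $z$, reached from $y$ | $c(1-l)/2$ | $c(1+l)/2$ |

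Let $X,Y>0$ be the probabilities under $\pi^*$ of reaching $z$ through $x$ and through $y$. Put $\theta=P(z\mid x,a_x)$ and $k=\frac12\min\{1,Y/X\}$. The numbers $l$ and $c$ are chosen below.

Request 1 never plays $a'$ at $x$. The parameters are the probability $u$ that request 2 does so, and the probabilities $\gamma_1,\gamma_2$ of the correct action at $z$ under the two requests.

The set $\gamma=0$ is invariant. On it, the update of $u$ is

$$u'=\frac{cu}{cu+\rho\,(1-u/2)},\qquad\rho=1-\theta+\theta c(1-k).$$

If $\rho<c$, this has the fixed point $\bar u=(c-\rho)/(c-\rho/2)\in(0,1)$, with derivative $\rho/c<1$.

At $(\bar u,0,0)$, the probabilities of drawing request $i$ and reaching $z$ are

$$v_1=\frac{X+Y}2,\qquad v_2=\frac{X(1-\bar u)+Y}2.$$

Put $v=v_1+v_2$ and $\delta=v_1-v_2=X\bar u/2$. The probabilities of reaching $z$ and receiving description $i$ are

$$\hat v_1=\frac c2(v+\Delta),\qquad\hat v_2=\frac c2(v-\Delta),\qquad\Delta=kX(1-\bar u/2)-lY.$$

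Correct executions through $z$ have mass $v_1\gamma_1+v_2\gamma_2$, and they are split equally between the descriptions. To first order, therefore,

$$\gamma_i'=\frac{v_1\gamma_1+v_2\gamma_2}{2\hat v_i}.$$

The Jacobian is block triangular. Its eigenvalues are $\rho/c$, $0$, and

$$\Lambda=\frac{v_1}{2\hat v_1}+\frac{v_2}{2\hat v_2}=\frac{v^2-\delta\Delta}{c\,(v^2-\Delta^2)}.$$

First set $c=1$. Then $\rho=1-\theta k<1$, and $\delta=X\theta k/(1+\theta k)$ lies in $(0,kX)$. Choose $l$ so that $\Delta=\delta/2$. This gives $|l|\le kX/Y\le\frac12$, so the teacher is valid. Since $0<\delta<v$,

$$\Lambda=\frac{v^2-\delta^2/2}{v^2-\delta^2/4}\in(0,1).$$

Now keep $k$ and $l$ fixed and take $c$ slightly below one. By continuity, $\rho<c$ and $\Lambda\in(0,1)$ still hold. The fixed point $(\bar u,0,0)$ is attracting, and neither request takes the target action at $z$ there. ∎

## Appendix D: Notes on the Demonstration

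The description $d_e$ is given only to the execution $e$, so each of these nine requests is learned exactly in the first epoch.

For request $g$, symmetry makes the probability of a nonzero action the same at both steps. Write it as $(1+u_n)/2$. The target has $u^*=-0.9$. Under a Markov policy with parameter $u$, the probability of two nonzero actions minus that of two zero actions is $u$. The sum of these probabilities is $(1+u^2)/2$.

Under uniform exploration, $J_0(e,g)\propto W(e)$. Four executions have two nonzero actions, one has two zero actions, and four are mixed. Hence

$$u_1=\frac{(4-1)\cdot0.98}{5\cdot0.98+4\cdot0.48}=\frac{147}{341}\approx0.431.$$

For $n\ge1$, the choice of $p(d_e)$ gives

$$J_n(e,g)=p(g)\big[W(e)\,Q^{\pi_n}(e\mid g)+(1-W(e))\,Q^*(e\mid g)\big].$$

Therefore $u_{n+1}=f(u_n)$, where

$$f(u)=\frac{0.98u-0.018}{1+(u^2-0.81)/4},\qquad f(u)-u=-\frac{(u+0.9)(u-0.1)(u-0.8)}{3.19+u^2}.$$

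On $(0.1,0.8)$ the function $f$ is increasing and exceeds $u$, and $f(0.8)=0.8$. So $u_n$ increases to $0.8$.

In the limit, request $g$ produces the execution $(0,0)$ with probability $0.01$, against $0.9025$ under the target. Since $1/p(g)=0.905/0.98+0.095/0.48$, the limiting error is at least $0.8925\,p(g)>0.79$.

Finally, suppose that an epoch trains on any mixture of the uniform marginal and the marginals of earlier iterates. The new parameter is then a weighted average of $u_1$ and earlier values $f(u_j)$. By induction it stays in $[u_1,0.8]$, so the probability of a nonzero action remains above $0.71$.
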